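# Local Differential Privacy Meets Computational Resistance – Doubly Exponential Bounds for Voter Deletion under Plurality

Claude

*Autonomous unpublished manuscript*

## Abstract

Plurality is easy to control by deleting voters. Tao, Chen, Xu and Shi showed that an $\epsilon$-locally differentially private (LDP) poll makes this attack more expensive. For a fixed number of candidates and under a sign condition, they computed its asymptotic cost by a linear program. We determine how far efficient computation extends when the candidates and the mechanism are part of the input and the votes are independent draws from a known distribution. It is NP-hard to distinguish elections in which deleting 51% of the $n$ voters wins with probability 99.9% from elections in which a probability of 0.1% requires deleting essentially everyone. On the other hand, for every mechanism, a randomized algorithm matches the optimal cost in time $2^{2^{O(\epsilon)}}$ times a polynomial, losing an arbitrarily small constant in winning probability. Under the randomized Exponential Time Hypothesis, the double exponential is necessary, and the attack becomes hard to approximate at $\epsilon=\Theta(\ln\ln n)$.

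## 1 Introduction

This paper studies the running time of an attacker who sees only a private poll. A voting system can be protected by making attacks expensive or by making them hard to find. Without privacy, plurality has no protection of the second kind against voter deletion [Bartholdi et al., 1992].

Tao et al. [2022] showed that LDP gives protection of the first kind. Their linear program compares the expected scores of the candidates, and under their assumptions the cost of an attack hardly depends on the required winning probability. Can an efficient method handle all mechanisms and any number of candidates? Or can privacy make plurality computationally resistant? We answer both questions in the following model.

- *Election setting:* There are $m$ candidates and $n$ voters, and the rule is plurality. The true type of a voter is the candidate he or she supports. True types are independent and have a known distribution.
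- *LDP mechanism:* Each voter passes the true type through the same $\epsilon$-LDP mechanism, once, and the report is published. The election is decided by the true types.
- *Attack model:* The attacker reads the reports and deletes as few voters as possible, so that the designated candidate $C_1$ is a co-winner with probability at least $\xi$.

**Measuring computational resistance.** Hardness of exact optimization says little if the attacker can escape it by giving up a little winning probability. We therefore allow an additive loss $\eta$ in that probability.

**Our contributions.** The main result is a lower bound. When the mechanism is part of the input, it is NP-hard to tell an election with a nearly certain attack of cost $0.51n$ from one in which even a small constant winning probability has expected cost at least $n-1$ (Theorem 1). The hard instances have $\epsilon\le\ln m$, and $n$ can be any sufficiently large polynomial in $m$. With $\epsilon=O(\ln n)$ the gap grows to $n^{1-\delta}$ for every fixed $\delta>0$. Hardness also holds for basic RAPPOR on worst-case lists of reports. With an additive gap, it holds when the numbers of true supporters are fixed and known.

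We match the lower bound by a randomized algorithm. For every mechanism and every list of reports, it deletes no more voters than the optimum and loses at most $\eta$ in winning probability. Its running time is $2^{(e^\epsilon/\eta)^{O(1)}}$ times a polynomial (Theorem 2). It needs no sign condition, no bound on $m$, and no limit $n\to\infty$. The loss cannot be dropped, since the exact problem is NP-hard for every fixed $\epsilon>0$ (Theorem 3).

For fixed $\eta$, this gives constants $0<c<C$ with the following property. The attacker runs in polynomial time when $\epsilon\le c\ln\ln n$. Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time attacker handles all instances with $\epsilon\le C\ln\ln n$. Thus hardness of approximation requires *weak* privacy.

**Related works.** The closest work is that of Tao et al. [2022], who introduced the problem and the ratio PoLDP of the costs with and without LDP. We know of no earlier hardness result for it, and of no approximation scheme for unbounded $m$. Cheu et al. [2021] study attackers who falsify reports, and Hillebrand et al. [2026] study the margin needed to publish a winner privately.

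It is known that partial information can make manipulation hard [Conitzer et al., 2011; Dey et al., 2018]. Hazon et al. [2012] and Imber and Kimelfeld [2021] study the complexity of evaluating winning probabilities. Chen et al. [2019] consider priced bribery in which a bribed vote may be lost. They prove multiplicative inapproximability and, for constant $m$, give a parameterized additive approximation based on the Berry–Esseen theorem.

We borrow three ideas. The reduction uses concavity of the standard deviation, known in inventory theory as risk pooling [Eppen, 1979]. The algorithm uses moment matching for sums of categorical vectors [Daskalakis et al., 2016] and the soft local time coupling of Popov and Teixeira [2015].

## 2 Preliminary

**Design Matrix:** A voting system $\mathcal S$ consists of $n$ and a distribution $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$ of true types, with all $\lambda_i>0$. A mechanism $\mathcal R$ is a finite matrix whose entry $p_{yi}$ is the probability that type $i$ reports $y$. It is *$\epsilon$-LDP* if $p_{yi}\le e^\epsilon p_{yi'}$ for all $y,i,i'$. The matrices we construct have fewer than $m$ reports. Splitting one report into equally likely copies makes them square, as in Tao et al. [2022].

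**Posteriors:** Report $y$ has probability $\pi_y=\sum_i\lambda_ip_{yi}$ and posterior $q_{iy}=\lambda_ip_{yi}/\pi_y$. Privacy gives
$$e^{-\epsilon}\lambda_i\le q_{iy}\le e^\epsilon\lambda_i.\tag{1}$$
Conversely, any positive report probabilities and posteriors are realized by
$$\lambda_i=\sum_y\pi_yq_{iy},\qquad p_{yi}=\pi_yq_{iy}/\lambda_i.\tag{2}$$
We write $q_{iv}$ for the posterior of voter $v$. Given the reports, the true types are independent.

**Scores:** Fix the reports and a set $K$ of voters who are kept. Let $X_i$ be the score of candidate $i$ among them, with mean $\mu_i=\sum_{v\in K}q_{iv}$. The winning probability is
$$W(K)=\Pr[X_1\ge X_i\text{ for all }i].$$
In particular, $W(\emptyset)=1$. For $K\ne\emptyset$, winning requires $X_1\ge1$. Also $\operatorname{Var}(X_i-X_1)\le\mu_i+\mu_1$. Markov's and Chebyshev's inequalities therefore give
$$W(K)\le\mu_1,\qquad W(K)\le\frac{\mu_i+\mu_1}{(\mu_i-\mu_1)^2}\ \text{ if }\mu_i>\mu_1.\tag{3}$$

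We use four published facts.

- **(F1)** [Dubhashi and Ranjan, 1998] The scores are negatively associated. Hence $\Pr[X_i\le\theta\ \forall i\in I]\le\prod_{i\in I}\Pr[X_i\le\theta]$.
- **(F2)** [Barbour and Hall, 1984] A sum of independent Bernoulli variables with parameters at most $p$ is within total variation distance $p$ of the Poisson law with the same mean.
- **(F3)** [Raič, 2019] Let $U_v\in\mathbb R^d$ be independent and centered, with covariances summing to the identity. On every convex set, the law of $\sum_vU_v$ differs from the standard Gaussian law by at most $(42d^{1/4}+16)\sum_v\mathbb E\|U_v\|^3$. For a single score of variance $V$, the error is $O(V^{-1/2})$.
- **(F4)** [Feige, 1998] Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from *no-formulas*, in which every assignment violates at least an $\alpha$ fraction of the clauses.

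## 3 Formal Definition of the Attacker's Problem

A *realization* $\boldsymbol\tau$ is the list of reports. We follow the notation of Tao et al. [2022], with $\mathcal S$ and $\mathcal R$ suppressed.

**Definition 1.** The manipulation cost and the expected manipulation cost are
$$f(\xi:\boldsymbol\tau)=\min\{n-|K|:W(K)\ge\xi\},\qquad f(\xi)=\mathbb E_{\boldsymbol\tau}[f(\xi:\boldsymbol\tau)].$$

Cost $n$ means full protection: the attacker can only force a tie by deleting everyone.

**Definition 2.** Fix $\eta\in(0,1/2)$. Given $\mathcal S$ and $\mathcal R$, the problem $\mathrm{GAP}_\eta$ is to distinguish
$$f(1-\eta)\le0.51n\qquad\text{from}\qquad f(\eta)\ge n-1.$$

All input probabilities are rational. We write $N$ for the input length, with $n$ in unary. Randomized ETH asserts that, for some $a>0$, no bounded-error algorithm solves 3SAT with $r$ variables in time $O(2^{ar})$.

## 4 Hardness of the Manipulation Cost

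**Theorem 1.** *For every fixed $\eta\in(0,1/2)$, $\mathrm{GAP}_\eta$ is NP-hard, even for $\epsilon$-LDP mechanisms with $\epsilon\le\ln m$. Under randomized ETH, there is a constant $C$ such that it has no randomized polynomial-time algorithm for $\epsilon\le C\ln\ln n$. In particular, it then has no algorithm running in time $2^{2^{o(\epsilon)}}N^{O(1)}$.*

To beat $s$ rivals, $C_1$ must lead most of them by about $\sqrt{2\ln s}$ standard deviations. We limit the total lead available and let the attacker choose the rivals' variances. The attacker must then minimize a concave function. The proof has three parts.

- Subsection 4.1 builds the election and proves the concavity estimate.
- Subsection 4.2 turns a satisfying assignment into an attack.
- Subsection 4.3 rules out every nonempty kept set for a no-formula.

### 4.1 The Construction

Take a formula as in (F4), with $r$ variables. The *items* are its $2r$ literals and one *anchor*, numbered $0$. Put $s=2r+1$, and let $n$ be any integer at least $s^7$. We assume that $s$ is large. All $o(1)$ terms refer to $s\to\infty$ and are uniform in the formula, in $n$, and in the attack.

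The *constraints* are the clauses and the pairs $\{x,\bar x\}$, viewed as sets of literals. There are $2s-1$ reports: $(j,0)$ and $(j,1)$ for each literal $j$, and $(0,0)$ for the anchor. The candidates have the following weights $w_i$.

| Candidates | Weight |
|---|---|
| the designated candidate $C_1$ | $2+\kappa$, with $\kappa=o(1)$ chosen below |
| $\lceil\ln s\rceil$ guards | $2$ |
| a rival $I_j$ for each item $j$ | $1$ |
| a rival $B_J$ for each constraint $J$ | $(2-1/s)/\lvert J\rvert$ |
| twelve fillers for each report | chosen below |

For $y=(j,b)$, let $A_y$ contain $I_j$ and the fillers of $y$. If $b=0$, it also contains every $B_J$ with $j\in J$. Give the fillers of $y$ equal weights so that $A_y$ has total weight $6+6b$. A literal lies in one pair and at most five clauses, so all filler weights lie in $[1/18,11/12]$.

Let $w=\sum_iw_i=O(s)$, and put $Z_y=Z_b=6+6b+w/s$. Define
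$$q_{iy}=\frac{w_i}{Z_y}\Big(\mathbf 1[i\in A_y]+\frac1s\Big),\qquad\pi_y\propto Z_y.\tag{4}$$
By (2), the design matrix is
$$p_{yi}=\frac{s\,\mathbf 1[i\in A_y]+1}{sd_i+2s-1},$$
where $d_i\le3$ is the number of sets $A_y$ containing $i$. All entries lie between $1/(5s-1)$ and $(s+1)/(3s-1)$. The mechanism is thus $\epsilon$-LDP with $e^\epsilon=2s\le m$.

For $z\in[0,1]$, define
$$\sigma(z)=\sqrt{2-\frac{1-z}{Z_0}-\frac z{Z_1}},\qquad\bar\sigma=\frac{\sigma(0)+\sigma(1)}2.$$
We have $6\le Z_0=Z_1-6=O(1)$. Hence $\sigma$ is increasing, takes values in $[1,2]$, and has second derivative at most a negative absolute constant.

**Lemma 1.** *There is an absolute constant $\zeta\in(0,1/8]$ with the following property. For a no-formula, if $z\in[0,1]^{2r}$ satisfies $\sum_{j\in J}z_j\ge1-o(1)$ for every constraint $J$, then*
$$\frac1{2r}\sum_j\sigma(z_j)\ge(1+4\zeta)\bar\sigma-o(1).$$

*Proof.* Raising all coordinates by $o(1)$ and capping them at $1$, we may assume that every constraint has sum at least $1$.

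Let the two literals of a variable have values $a\le b$, and put $a'=\min(a,1/2)$. Then $b\ge1-a'$, and strong concavity gives
$$\sigma(a)+\sigma(b)\ge\sigma(a')+\sigma(1-a')\ge2\bar\sigma+\Omega(a').$$
Call the variable *ambiguous* if $a\ge1/3$.

For each variable, make a literal of larger value true. Every clause has a literal of value at least $1/3$, so every violated clause contains an ambiguous variable. At least $5\alpha r/3$ clauses are violated. Hence at least $\alpha r/3$ variables are ambiguous, and each contributes an excess of $\Omega(1)$. ∎

Set
$$\Lambda=\sqrt{2\ln s},\qquad T=\frac{n}{(1+2/s)\sum_yZ_y}\ge s^5.$$
Choose $\kappa$ to be the reciprocal of an integer, with
$$\kappa\sqrt T=(1+2\zeta+o(1))\,\bar\sigma\Lambda.\tag{5}$$
Since $\kappa$ changes $Z_b$ only by $o(1)$, we can make this choice using the values of $T$ and $\bar\sigma$ at $\kappa=0$.

The number $n_y$ of reports $y$ has mean $(1+2/s)TZ_y$. Call a realization *typical* if every $n_y$ is within a factor $1\pm1/(2s)$ of its mean. In that case,
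$$(1+1/s)T\le n_y/Z_y\le(1+3/s)T.\tag{6}$$
By Chernoff bounds, a realization is atypical with probability at most $4s\,e^{-\Omega(T/s^2)}\le n^{-2}$.

Suppose the attacker keeps $k_y$ voters with report $y$. Define the *loads* $u_y=k_y/Z_y$. Let $u_j$ be the total load of the reports of item $j$, and let $t=\frac1s\sum_ju_j$. By (4),
$$\mu_i=w_i\Big(t+\sum_{y:\,i\in A_y}u_y\Big).\tag{7}$$
Thus $\mu_1=(2+\kappa)t$, and each guard has mean $2t$. The means $\mu_{I_j}=t+u_j$ average to $2t$.

Suppose further that $u_j=(1+o(1))t$ for all items. Put $z_j=u_{(j,1)}/u_j$, with $z_0=0$. Report $(j,b)$ contributes $u_{(j,b)}(1-1/Z_b+o(1))$ to the variance of $X_{I_j}$. The reports of the other items contribute $(1+o(1))t$ in total. Therefore
$$\operatorname{Var}X_{I_j}=(\sigma(z_j)^2+o(1))\,t.\tag{8}$$

### 4.2 Satisfiable Formulas

**Lemma 2.** *If the formula is satisfiable and (6) holds, some set $K$ of $(1/2+o(1))n$ voters has $W(K)=1-o(1)$.*

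*Proof.* Let $z_j\in\{0,1\}$ be the truth value of literal $j$ in a satisfying assignment. For this literal keep only reports $(j,z_j)$, with load
$$u_j=T+(1+2\zeta)(\bar\sigma-\sigma(z_j))\Lambda\sqrt T+O(1).$$
Take $u_0=T+O(1)$. The $O(1)$ terms make the numbers of voters integral. Since $\Lambda\sqrt T=o(T/s)$, these voters are available by (6). Exactly half of the literals are true, so $t=T+O(1)$ and $|K|=(1/2+o(1))n$.

Let $\theta=\mu_1-\zeta\Lambda\sqrt T$. Chebyshev's inequality gives $X_1\ge\theta$ with probability $1-o(1)$. We bound the probability that each other candidate exceeds $\theta$.

By (5) and (7), every item, including the anchor, satisfies
$$\theta-\mu_{I_j}\ge(1+\zeta-o(1))\sigma(z_j)\Lambda\sqrt T.$$
By (8) and (F3), $I_j$ exceeds $\theta$ with probability at most $s^{-(1+\zeta)^2+o(1)}+O(T^{-1/2})=o(1/s)$.

A guard has variance $(2+o(1))T$ and mean at most $\theta-\Lambda\sqrt T$. It exceeds $\theta$ with probability at most $s^{-1/2+o(1)}$.

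Every constraint $J$ contains a true literal, so (7) gives $\mu_{B_J}\le(2-1/s)T+O(\Lambda\sqrt T)$. A filler has mean at most $(11/6+o(1))T$. By Chebyshev's inequality, each of these $O(s)$ candidates exceeds $\theta$ with probability $O(s^2/T)$.

A union bound completes the proof. ∎

### 4.3 No-Formulas

**Lemma 3.** *Fix $\eta>0$, and let $s$ be sufficiently large. For a no-formula, every nonempty set $K$ of voters with posteriors (4) and anchor load*
$$u_0\le(1+3/s)T+t/\sqrt s\tag{9}$$
*has $W(K)<\eta$.*

The last term in (9) is needed only in Subsection 4.4.

*Proof.* Assume that $W(K)\ge\eta$. Constants in this proof may depend on $\eta$. By (3), $t\ge\eta/3$.

**Case 1: $t\le s^4$.** Let $\theta=\mu_1+\sqrt{2\mu_1/\eta}$, so that $\Pr[X_1>\theta]\le\eta/2$. By (5), $\kappa\sqrt t\le1$. Hence $\theta\le2t+\beta\sqrt t$ for a constant $\beta$. Moreover,
$$\inf_{t\ge\eta/3}\Pr[\operatorname{Poi}(2t)>2t+\beta\sqrt t]>0.$$
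This is clear on bounded ranges of $t$, and it follows from the central limit theorem for large $t$.

Each voter supports a given guard with probability $O(1/s)$. By (F2), each guard exceeds $\theta$ with probability $\Omega(1)$. By (F1), some guard does so with probability $1-o(1)$. Thus $W(K)\le\eta/2+o(1)$, a contradiction.

**Case 2: $t>s^4$.** By (3), every candidate satisfies
$$\mu_i\le\mu_1+O(\sqrt t).\tag{10}$$
For $I_j$, this says that $u_j\le t+\kappa t+O(\sqrt t)$. The loads $u_j$ average to $t$, so also $u_j\ge t-s\kappa t-O(s\sqrt t)$. It follows that $u_j=(1+o(1))t$ for every item. In particular, (8) holds, and (9) gives $t\le(1+o(1))T$.

For $B_J$, (7) and (10) give
$$1+\sum_{j\in J}(1-z_j)\le|J|+o(1).$$
Thus $\sum_{j\in J}z_j\ge1-o(1)$, and Lemma 1 applies.

Let $\ell_j=(\mu_1-\mu_{I_j})/\sqrt t$. Then $\ell_j\ge-O(1)$ by (10), while
$$\frac1s\sum_j\ell_j=\kappa\sqrt t\le(1+2\zeta+o(1))\bar\sigma\Lambda.$$
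Call a literal *exposed* if $\ell_j\le(1-\zeta)\sigma(z_j)\Lambda$, and let $\rho$ be the fraction of exposed literals. Lemma 1 and $\sigma\le2$ give
$$\frac1s\sum_j\ell_j\ge(1-\zeta)\big((1+4\zeta)\bar\sigma-2\rho-o(1)\big)\Lambda.$$
Since $(1-\zeta)(1+4\zeta)\ge1+5\zeta/2$, the two bounds imply $\rho=\Omega(1)$.

Now let $\theta=\mu_1+\frac\zeta2\Lambda\sqrt t$. Then $\Pr[X_1>\theta]=o(1)$. By (8) and (F3), the rival of an exposed literal exceeds $\theta$ with probability at least
$$s^{-(1-\zeta/2)^2-o(1)}-O(s^{-2})\ge s^{-1+\zeta/2}.$$
By (F1), the probability that none of these $\Omega(s)$ rivals does so is at most $\exp(-\Omega(s^{\zeta/2}))$. Thus $W(K)=o(1)$, again a contradiction. ∎

*Proof of Theorem 1.* Atypical realizations change the expected cost by at most $1/n$. For a satisfiable formula, Lemma 2 gives $f(1-\eta)\le0.51n$. For a no-formula, (6) and Lemma 3 give $f(\eta)\ge n-1$. Taking $n=s^7$ proves NP-hardness.

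The reduction behind (F4) takes polynomial time. Under randomized ETH, there is therefore an $a>0$ such that its gap problem cannot be solved in randomized time $2^{O(r^a)}$. Take $n=\lceil\exp((2s)^a)\rceil$. Then $\epsilon=\ln(2s)\le a^{-1}\ln\ln n$ and $N^{O(1)}=2^{O(r^a)}$. This proves the second claim with $C=1/a$. On these instances $2^{2^{o(\epsilon)}}=n^{o(1)}$, which proves the third. ∎

### 4.4 Three Extensions

The *fixed-histogram model* is the one in which Tao et al. [2022] define PoLDP. Exactly $n\lambda_i$ voters have type $i$, and the attacker knows these numbers. Before the poll, all assignments with these counts are equally likely.

**Corollary 1.** *Fix $\eta\in(0,1/2)$ and $\delta,\xi\in(0,1)$. It is NP-hard to distinguish:*

1. *$f(1-\eta)\le n^\delta$ from $f(\eta)\ge n-1$, for mechanisms with $\epsilon=O(\ln n)$;*
2. *$f(1-\eta:\boldsymbol\tau)\le0.51n$ from $f(\eta:\boldsymbol\tau)=n$, for basic one-time RAPPOR with $\epsilon\le\ln m$, when $\boldsymbol\tau$ is part of the input;*
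3. *$f(\xi)\le n-2$ from $f(\xi)\ge n-1$ in the fixed-histogram model, for mechanisms with $\epsilon\le\ln m$.*

*In particular, computing PoLDP is NP-hard.*

*Proof.* (1) Start with the instance on $n_0=s^7$ voters, and put $n=\lceil n_0^{1/\delta}\rceil$. Add $n$ dummy candidates and a new report whose posterior is uniform on them. Give it probability $1-n_0/n$, and scale the old report probabilities by $n_0/n$. Then mix every posterior with weight $n^{-2}$ of the uniform distribution on all candidates. By (2), this defines an $O(\ln n)$-LDP mechanism. The mixing changes each $W(K)$ by at most $1/n$.

The old report counts still satisfy (6) except with probability $n^{-2}$. Before mixing, voters with the new report cannot help $C_1$, so Lemma 3 with $\eta/2$ handles no-formulas. For a satisfiable formula, use the attack of Lemma 2 and also keep all these voters. With probability $1-o(1)$, every dummy receives $O(\ln n)=o(T)$ votes. The expected cost is at most $n_0$.

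(2) Basic one-time RAPPOR [Erlingsson et al., 2014] flips each bit of the indicator vector of the type independently with probability $1/(e^{\epsilon/2}+1)$. As a function of the type $i$, the likelihood of an output set $A$ is proportional to $e^{\epsilon\mathbf 1[i\in A]}$. Take $e^\epsilon=s+1$ and $\lambda_i\propto w_i$. Then the output $A_y$ has posterior (4). Choose a list of these outputs satisfying (6), and apply Lemmas 2 and 3.

(3) Keep $T$, $\kappa$ and the posteriors of the instance on $s^7$ voters. Put $c_y=1$ for the anchor report and $c_y=s$ otherwise. Apply (2) with $\pi_y\propto c_yZ_y$. This gives $e^\epsilon\le3(s+1)\le m$ and
$$\lambda_i\propto w_i\sum_yc_y\big(s\mathbf 1[i\in A_y]+1\big).$$
With $\Gamma=2s^2-2s+1$, the right side is $(2+\kappa)\Gamma$ for $C_1$ and $\Gamma+2s^2$ for the rival of a literal. Hence such a rival leads $C_1$ by $\Omega(s^{-2})$ in $\boldsymbol\lambda$. All $\lambda_i$ are $\Theta(1/s)$, and they have a common denominator $s^{O(1)}$.

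Let each voter run this mechanism with a small probability, independent of the type, and otherwise report "silent". Choose that probability so that the expected number of anchor reports is $(1+2/s)TZ_0$. Call a realization typical if the count of every non-silent report is within a factor $1\pm1/(2s)$ of its mean. A typical realization has at most $n_1=O(s^2T)$ respondents. Put $n_2=2s^5n_1$, and choose $n=s^{O(1)}$ such that $n\ge n_2^3$ and $n\boldsymbol\lambda$ is integral. Atypical realizations again have probability at most $n^{-2}$.

Fix a typical realization and an attack that keeps $k$ silent voters.

Suppose $k\ge s^5n_1$. Given the respondents' types, the kept silent voters are a sample without replacement from the remaining population. A literal's rival leads $C_1$ in this sample by $\Omega(k/s^2)$ in expectation, which is much larger than $n_1$. The variance of the lead is at most $k$. Hence $C_1$ wins with probability $O(s^4/k)=o(1)$.

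Suppose $k<s^5n_1$. The respondents and the kept silent voters number at most $n_2$. Their joint prior is pointwise within a factor $1+O(sn_2^2/n)=1+o(1)$ of the product prior. Silence is independent of the type, so the same holds for their posterior. We may therefore calculate in the independent model. For a satisfiable formula, the attack in the proof of Lemma 2 succeeds and keeps more than three voters.

For a no-formula, observe that a silent voter has posterior $\boldsymbol\lambda=\sum_y\pi_yq_{\cdot y}$. We may give each kept silent voter a fresh report drawn from $\pi$ and average over these draws. The added anchor load has mean $O(k/s^2)$, whereas $t=\Omega(k/s)$ for every draw. By Markov's inequality, (9) holds with probability $1-o(1)$. Lemma 3 with $\eta=\xi/2$ finishes the proof.

Finally, PoLDP is $f(\xi)$ divided by $\sum_i\max(0,n\lambda_i-n\lambda_1)$, which is positive and easy to compute. ∎

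## 5 Computing the Manipulation Cost

We return to independent types and show that the double exponential in Theorem 1 can be attained.

**Theorem 2.** *There is a randomized algorithm that takes $\mathcal S$, an $\epsilon$-LDP mechanism, any realization $\boldsymbol\tau$, and $\xi,\eta\in(0,1)$. It runs in time $2^{O((e^\epsilon/\eta)^{c_1})}N^{c_1}$ for an absolute constant $c_1$. With probability at least $1-1/N$, it returns a set $K$ with*
$$n-|K|\le f(\xi:\boldsymbol\tau),\qquad W(K)\ge\xi-\eta.$$
*Consequently, for some constant $c>0$ and every fixed $\eta\in(0,1/2)$, $\mathrm{GAP}_\eta$ has a randomized polynomial-time algorithm for $\epsilon\le c\ln\ln n$.*

Let $L=\lceil c_0e^\epsilon/\eta\rceil$ for a large absolute constant $c_0$. All constants in the proof are absolute. Fix $1\le k\le n$, and let $K^*$ maximize $W$ among sets of size $k$. Call a set $K$ of size $k$ *good* if $W(K)\ge W(K^*)-O(1/L)$.

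We construct a list that contains a good set, in time $2^{L^{O(1)}}N^{O(1)}$. To *guess* a value means to try all possibilities.

- Subsection 5.1 removes candidates who are unlikely to matter.
- Subsection 5.2 handles small $\lambda_1$ by a Poisson coupling and convex optimization.
- Subsection 5.3 handles large $\lambda_1$, where only $L^{O(1)}$ candidates remain.

### 5.1 Removing Minor Candidates

If $k\lambda_1<L^{-2}$, then $W(K^*)\le1/L$ by (1) and (3). Otherwise, if some $\lambda_i>L^4\lambda_1$, then $\mu_i\ge\max(L,L^2\mu_1)$, and (3) gives $W(K^*)=O(1/L)$. In both cases every set of size $k$ is good. So we assume
$$k\lambda_1\ge L^{-2},\qquad\max_i\lambda_i\le L^4\lambda_1.\tag{11}$$

Let $H=\{i:\lambda_i\ge\lambda_1^2/L^6\}$, so that $|H|\le L^6/\lambda_1^2$. Define
$$W_H(K)=\Pr[X_1\ge1\text{ and }X_1\ge X_i\text{ for all }i\in H].$$

**Lemma 4.** *Every set $K$ of size $k$ satisfies $0\le W_H(K)-W(K)=O(1/L)$.*

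*Proof.* The first inequality is immediate. Let $Q=\sum_{i\notin H}X_i(X_i-1)$. By (1),
$$\mathbb EQ\le\sum_{i\notin H}\mu_i^2\le k\max_{i\notin H}\mu_i\le k^2\lambda_1^2/L^5\le\mu_1^2/L^3.$$
If $X_i>X_1\ge1$ for some $i\notin H$, then $Q\ge X_1^2$. So either $Q\ge\mu_1^2/L^2$ or $1\le X_1<\mu_1/L$. The first event has probability at most $1/L$. The second requires $\mu_1>L$, and then has probability $O(1/L)$ by Chebyshev's inequality. ∎

### 5.2 A Designated Candidate with a Small Share

Assume that $\lambda_1\le L^{-20}$, and put $\delta=\lambda_1^{-1/8}k^{-1/2}$. By (11), $\delta\le L^{-6}$.

A *fractional set* is a vector $x\in[0,1]^n$ with sum $k$. Write $\mu_i(x)=\sum_vx_vq_{iv}$. By (1),
$$q_{iv}\le L^2\mu_i(x)/k.\tag{12}$$
For independent variables $Y_i\sim\operatorname{Poi}(\nu_i)$, $i\in H$, define
$$\Psi(\nu)=\Pr[Y_1\ge1\text{ and }Y_1\ge Y_i\text{ for all }i\in H].$$

**Lemma 5.** *If $x$ is a fractional set and $\nu_i=(1\pm2\delta)\mu_i(x)$ for all $i\in H$, then $|\Psi(\nu)-\Psi(\mu(x))|=O(1/L)$.*

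*Proof.* Let $A$ be the event defining $\Psi$. Differentiating the Poisson probabilities gives
$$\nu_i\partial_i\Psi=\mathbb E[(Y_i-\nu_i)\mathbf 1_A].$$
For $i\ne1$, let $A_i$ be the event that $Y_1\ge1$ and $i$ is the only index with $Y_i>Y_1$. The event $A\cup A_i$ is independent of $Y_i$. Therefore $\nu_i\partial_i\Psi=-\mathbb E[(Y_i-\nu_i)\mathbf 1_{A_i}]$. The events $A_i$ are disjoint, so
$$\sum_i|\nu_i\partial_i\Psi|\le2\,\mathbb E\max_i|Y_i-\nu_i|\le2\Big(\sum_i(3\nu_i^2+\nu_i)\Big)^{1/4}.$$
The last step uses the fourth central moment of a Poisson variable.

Along the segment between the two vectors, the coordinates sum to at most $2k$, and each is at most $2L^5k\lambda_1$. By (11), the sum in parentheses is $O(L^5k^2\lambda_1)$. Integrating along the segment bounds the change in $\Psi$ by
$$O\big(\delta\sqrt k\,L^{5/4}\lambda_1^{1/4}\big)=O\big(L^{5/4}\lambda_1^{1/8}\big)=O(1/L).\qquad∎$$

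**Lemma 6.** *Every set $K$ of size $k$ satisfies $|W_H(K)-\Psi(\mu(K))|=O(1/L)$.*

*Proof.* We use the coupling of Popov and Teixeira [2015]. Give each candidate an independent unit-rate Poisson process $\Pi_i$. Treat the voters of $K$ in turn. For voter $v$, run each process $i$ at speed $q_{iv}$, from where it last stopped, until one process jumps. That process receives the vote.

By memorylessness, the votes have the correct joint law, and the waiting times $\mathcal E_v$ are independent exponentials of mean $1$. Thus
$$X_i=\Pi_i(G_i),\qquad G_i=\sum_{v\in K}\mathcal E_vq_{iv}.$$
By (12) and Bernstein's inequality, $G_i=(1\pm\delta)\mu_i$ for all $i\in H$, except with probability at most
$$2|H|\,e^{-\Omega(\delta^2k/L^2)}\le2\lambda_1^{-3}\exp\big(-\Omega(\lambda_1^{-3/20})\big)\le1/L.\tag{13}$$
In that case $\Pi_i((1-\delta)\mu_i)\le X_i\le\Pi_i((1+\delta)\mu_i)$ for all $i\in H$. The event defining $W_H$ increases with $X_1$ and decreases with the other scores. Up to $1/L$, its probability therefore lies between two values of $\Psi$ covered by Lemma 5. ∎

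**Finding a fractional set.** Let $\mu^*=\mu(K^*)$. Guess $a$ with $a\le\mu_1^*\le(1+\delta)a$. By (1), $O(\sqrt k\ln L)$ guesses suffice. For $b=1,\dots,L-1$, let $\theta_b$ be the $b/L$ quantile of $\operatorname{Poi}(a)$. Put
$$\Phi_b(\nu)=\mathbf 1[\theta_b\ge1]\prod_{i\in H\setminus\{1\}}\Pr[\operatorname{Poi}(\nu_i)\le\theta_b].$$
The conditional winning probability given $Y_1$ is nondecreasing in $Y_1$. A Riemann sum over its quantiles therefore gives
$$\Big|\Psi(\nu)-\frac1L\sum_b\Phi_b(\nu)\Big|\le\frac1L\qquad\text{whenever }\nu_1=a.\tag{14}$$

Guess each $\Phi_b(\mu^*)$, rounded down to a multiple $\phi_b$ of $1/L$. There are at most $(L+1)^L$ choices. We seek a fractional set with $\mu_1(x)\ge a$ and
$$\sum_{i\in H\setminus\{1\}}h_{\theta_b}(\mu_i(x))\le-\ln\phi_b\qquad\text{whenever }\phi_b>0,\tag{15}$$
where $h_\theta(u)=-\ln\Pr[\operatorname{Poi}(u)\le\theta]$. For the correct guesses, $K^*$ is feasible.

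The derivative
$$h_\theta'(u)=\Big(\sum_{l=0}^{\theta}\frac{\theta!}{l!}u^{l-\theta}\Big)^{-1}$$
is nondecreasing and lies in $[0,1]$. So $h_\theta$ is convex and $1$-Lipschitz. On $[0,k]$, it is approximated from below within $1/(mL)$ by the maximum of polynomially many rational linear functions. A linear program thus finds a fractional set with $\mu_1(x)\ge a$ that satisfies (15) up to an additive $1/L$.

For this $x$, every $b$ satisfies $\Phi_b(\mu(x))\ge\Phi_b(\mu^*)-2/L$. Since $\Psi$ increases in its first coordinate, (14) and Lemma 5 give
$$\Psi(\mu(x))\ge\Psi(\mu^*)-O(1/L).$$

**Rounding.** Keep each voter $v$ independently with probability $x_v$. By (12) and Chernoff bounds, the resulting means are $(1\pm\delta)\mu_i(x)$ for all $i\in H$, except with a probability bounded as in (13). With probability at least $3/4$, the size is within $2\sqrt k$ of $k$.

Add or remove arbitrary voters to make the size exactly $k$. By (12), this changes each mean by at most $2L^2\mu_i(x)/\sqrt k\le\delta\mu_i(x)$. By Lemmas 4, 5 and 6, the resulting set is good with probability at least $1/2$. We add $O(\ln N)$ independent roundings to the list.

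### 5.3 A Designated Candidate with a Large Share

Assume that $\lambda_1>L^{-20}$, and put $D=L^{47}$. Then $|H|\le D$, and $q_{iv}\ge1/D$ for all $i\in H$.

**Few voters are kept: $k\le D^{12}$.** Round each vector $(q_{iv})_{i\in H}$ down to multiples of $1/(kDL)$, and group the voters by the result. Replacing a voter by another of the same group changes $W_H$ by at most $1/(kL)$.

Guess the groups of the members of $K^*$. There are at most $(kDL+1)^{Dk}=2^{L^{O(1)}}$ choices. By Lemma 4, any set with the same group sizes as $K^*$ is good.

**Many voters are kept: $k>D^{12}$.** Now $\Pr[X_1=0]\le e^{-k/D}\le1/D$. If $H=\{1\}$, every set is good. Otherwise, let $\Delta_v$ be the contribution of voter $v$ to the vector $(X_1-X_i)_{i\in H\setminus\{1\}}$. Denote its mean by $a_v$ and its covariance by $\Sigma_v$.

For a unit vector $z$, expand $\operatorname{Var}(z\cdot\Delta_v)$ as a sum over pairs of types. Keeping only the pairs $\{1,i\}$ with $i\in H\setminus\{1\}$ gives
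$$z^{\mathsf T}\Sigma_vz\ge D^{-2}\sum_i\Big(z_i+\sum_jz_j\Big)^2\ge D^{-2}.$$
Also $\|\Delta_v-a_v\|\le2\sqrt D$. For $x\in[0,1]^n$ with sum $k$, define
$$a(x)=\frac1{\sqrt k}\sum_vx_va_v,\qquad\Sigma(x)=\frac1k\sum_vx_v\Sigma_v.$$
Let $g(a,\Sigma)$ be the probability that a Gaussian vector with mean $a$ and covariance $\Sigma$ is nonnegative. The error in (F3) is $O(D^{19/4}/\sqrt k)$, so every set $K$ of size $k$ satisfies
$$W_H(K)=g(a(K),\Sigma(K))\pm O(1/D).\tag{16}$$

We use two properties of $g$. First, all coordinate variances are at most $1$. By Chebyshev's inequality, a mean below $-D$ forces $g\le D^{-2}$, and capping all means at $D$ lowers $g$ by at most $1/D$.

Second, changing every entry of $a$ and $\Sigma$ by $O(D^{-4})$ changes $g$ by $O(1/D)$. Indeed, $\Sigma\succeq D^{-2}I$. After normalization by $\Sigma^{-1/2}$, the mean changes by $O(1/D)$ in Euclidean norm and the covariance by $O(1/D)$ in Frobenius norm. The relative entropy of the two Gaussians is then $O(D^{-2})$, and Pinsker's inequality applies.

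If a coordinate of $a(K^*)$ is below $-D$, every set is good. Otherwise, guess $\min(a(K^*),D)$ and $\Sigma(K^*)$, rounded down entrywise to multiples of $D^{-4}$. Call the results $\hat a$ and $\hat\Sigma$. There are $2^{L^{O(1)}}$ choices. Find a vertex of
$$x\in[0,1]^n,\qquad\sum_vx_v=k,\qquad a(x)\ge\hat a,\qquad|\Sigma(x)-\hat\Sigma|\le D^{-4},$$
where the inequalities are entrywise. For the correct guesses, $K^*$ is feasible.

A vertex has $O(D^2)$ fractional coordinates. Round them while preserving their sum. This changes each entry of $a(x)$ and $\Sigma(x)$ by $O(D^2/\sqrt k)=O(D^{-4})$. Since $g$ increases in $a$, the two properties, (16) and Lemma 4 show that the rounded set is good.

*Proof of Theorem 2.* Build the lists for all $k$, and add the empty set. Estimate every winning probability within $1/L$ by sampling true types from the posteriors. Return a largest set whose estimate is at least $\xi-\eta/2$.

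With logarithmically many repetitions, all estimates are accurate and every list contains a good set, with probability at least $1-1/N$. For large $c_0$, a good set of the optimal size passes the test, and every set that passes has $W\ge\xi-\eta$.

For $\mathrm{GAP}_\eta$, sample a realization and run the algorithm with target $1-\eta$ and loss $1-2\eta$. The returned cost lies between $f(\eta:\boldsymbol\tau)$ and $f(1-\eta:\boldsymbol\tau)$. Averaging a constant number of runs distinguishes the two cases. The time is polynomial when $\epsilon\le c\ln\ln n$ and $c\le1/c_1$. ∎

### 5.4 The Loss in Probability Is Necessary

**Theorem 3.** *For every fixed $\epsilon>0$, computing $f(\xi:\boldsymbol\tau)$ is NP-hard when $\xi$, $\boldsymbol\tau$ and an $\epsilon$-LDP mechanism are part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time in Theorem 2 cannot be made polynomial in $N$ and $1/\eta$, even for this $\epsilon$.*

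*Proof.* We reduce from Independent Set in graphs of maximum degree three [Garey et al., 1976]. Let the graph have $n$ vertices, with $n$ large. We may assume that the target size satisfies $k\ge n/4$.

Use $M=\lceil k^2/2\rceil\ge3n$ rivals, and assign two of them to each edge. For each vertex $v$, let $h_v\in\{0,\pm1\}^M$ equal $(1,-1)$ on the pair of each incident edge and $0$ elsewhere. Put $\rho=n^{-8}$ and $\omega=n^{-23}$.

Each vertex is a report of probability $1/n$. Its posterior is $\omega$ on $C_1$ and $(1-\omega)(1+\rho h_{vi})/M$ on rival $i$. By (2), the mechanism is $O(\rho)$-LDP, and hence $\epsilon$-LDP. The realization contains each report once.

Let $b_l=\prod_{a=0}^{l-1}(1-a/M)$. Given that all voters of a set $U$ support rivals, they support distinct rivals with probability
$$b_{|U|}\,\mathbb E\prod_{v\in U}(1+\rho h_{v,\phi(v)}),$$
where $\phi$ is a uniformly random injection into the rivals. Expand the product. Linear terms have mean zero. A quadratic term has mean $-\gamma$ for adjacent vertices and zero otherwise, where
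$$\gamma=\frac{2\rho^2}{M(M-1)}=\Theta(n^{-20}).$$
The remaining terms total $O(n^3\rho^3)=O(n^{-21})$.

Let $K$ have $j\ge k$ vertices and span $e(K)$ edges. Candidate $C_1$ gets at least two votes with probability $O(n^2\omega^2)$. With one vote, $C_1$ wins exactly when all other votes are distinct. Summing over the single supporter gives
$$W(K)=\omega jb_{j-1}\big(1-\gamma(1-2/j)e(K)\pm O(n^{-21})\big)\pm O(n^2\omega^2).$$
Here $b_{k-1}=\Theta(1)$. For $j\ge k$,
$$\frac{(j+1)b_j}{jb_{j-1}}=\Big(1+\frac1j\Big)\Big(1-\frac{j-1}M\Big)\le1-\frac1{2k}.$$

An independent set of size $k$ therefore has $W\ge\xi:=\omega kb_{k-1}(1-\gamma/4)$. If there is none, every set of size at least $k$ has $W<\omega kb_{k-1}(1-\gamma/2)$. The two thresholds differ by at least $n^{-O(1)}$, which proves both claims. ∎

## 6 Discussion

Expected scores do not reveal the protection in our construction. For every formula, keeping load $T$ of the anchor and of every report $(j,1)$ puts $C_1$ ahead of all rivals in expectation. Yet for a no-formula and a typical realization, no nonempty kept set wins with constant probability. This does not contradict the asymptotic theorem of Tao et al. [2022], which fixes $m$ and $\boldsymbol\lambda$ and assumes a sign condition. Our $m$ grows, and our $\boldsymbol\lambda$ depends on $n$.

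The lower bounds are worst-case statements. Theorem 1 holds for typical reports, but its mechanism depends on the formula. Corollary 1(2) uses a standard mechanism, but its reports are chosen by the reduction. We do not prove hardness for randomized response or Laplace. The algorithm covers both of these mechanisms, and it is proved for independent types only.

## 7 Conclusion

Local differential privacy can make plurality computationally resistant to voter deletion. For independent types, arbitrary mechanisms and a fixed loss in winning probability, a running time doubly exponential in $\epsilon$ is sufficient, and under randomized ETH it is necessary. The constant in the resulting threshold $\epsilon=\Theta(\ln\ln n)$ remains open.
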